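\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Err}{Err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\alg}{\texttt{Fair-BR-ETC}}
\newcommand{\Survey}{\texttt{Survey}}
\newcommand{\Refine}{\texttt{Refine}}

\title{The optimal regret of explore-then-commit in fair\\
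zero-sum games against a best-responding opponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-sum matrix games with bandit feedback in which each of the $m$ rows must receive probability at least $\alpha/m$.
\citet{akash2026} prove an $\widetilde O(T^{2/3})$ regret bound for Explore-Then-Commit (ETC) and suggest that ETC cannot do better when the fair equilibrium is mixed.
Their opponent cooperates during exploration and best-responds afterwards.
We show that the barrier is real and that the cooperation causes it.
If the opponent best-responds throughout, the optimal instance-dependent regret of ETC is $\Theta(\sqrt T)$, and with $k$ exploration stages it is $\Theta(T^{2^{-k}})$.
The lower bound holds on almost every mixed game, even when stage lengths are chosen adaptively.
The upper bound holds on every game and needs neither non-degeneracy nor knowledge of gaps.
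For $\alpha>0$, a single algorithm has \emph{bounded} regret on every game using $O(\log\log T)$ stages.
This order of stages is necessary, and bounded regret is impossible at $\alpha=0$.
Cooperation does help in the worst case over games: without it, ETC suffers regret $\Omega(T^{1-1/m})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A learner in an unknown zero-sum game tries to earn the value of the game from noisy payoffs and observations of the opponent's actions \citep{odonoghue2021,maiti2025}.
\citet{akash2026} add a fairness requirement: no row may be played with probability below $\alpha/m$.
Their ETC algorithm has logarithmic regret when the fair equilibrium is non-degenerate and has a single dominant action, and regret $\widetilde O(T^{2/3})$ in general.
They conjecture that the second rate is intrinsic to ETC on mixed instances (their Remark~2).
They also suggest that the floors could make an anytime algorithm self-correcting (their Remark~6).

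Their protocol involves two kinds of opponent.
During exploration the column player is \emph{coordinated} and plays whichever column the learner requests.
After commitment it best-responds on the true matrix.
The authors describe coordination as a strong assumption, so one would expect its removal to make learning harder.

On a fixed game it can make learning much easier.
A coordinated opponent yields only payoff samples, and $n$ of these locate a mixed equilibrium to within $n^{-1/2}$.
A best response also reveals an exact linear inequality on the matrix.
We show that $n$ such inequalities, collected on a schedule fixed in advance, improve the error to $n^{-1}$.
We then determine how far this improvement goes for every number of exploration stages.

\paragraph{Technical approach.}
The lower bound is a counting argument.
We shift one column by an unknown amount $\theta$ and fix all the randomness, so that each observation becomes a step function of $\theta$.
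A short stage can then separate only a few values of $\theta$, while a long stage is costly unless $\theta$ is already known accurately.
The upper bound rests on a stability result, Lemma~\ref{lem:stab}.
If a roughly correct model of the game misplaces the equilibrium, then it predicts the wrong best response on a set whose volume is at least \emph{linear} in the displacement.
This holds at every scale and for degenerate games.

\paragraph{Contributions.}
\begin{enumerate}
\item A learner that updates its schedule $k$ times has regret $o(T^{2^{-k}})$ only on a null set of mixed games (Theorem~\ref{thm:lower} and Corollary~\ref{cor:ae}).
Under coordinated exploration the corresponding limit is $T^{2/3}$, whenever exploration has positive cost (Proposition~\ref{prop:coord}).

\item The algorithm \alg\ attains $O(T^{2^{-k}})$ on every game, so the lower bound is tight with no logarithmic gap (Theorem~\ref{thm:upper}).
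Each update solves one quadratic program and one linear program.

\item With any positive floor, an anytime variant has bounded regret and an optimal order of updates (Theorem~\ref{thm:bounded}).

\item The constant in the $\sqrt T$ bound cannot be uniform over games when $m\ge3$.
For $m\ge4$, even the uniform $\widetilde O(T^{2/3})$ bound of \citet{akash2026} is unattainable by ETC without coordination (Proposition~\ref{prop:worst}).
\end{enumerate}

\section{Problem setup}
\label{sec:setup}

\subsection{Fair games against a best-responding opponent}

Fix $m\ge2$, $\ell\ge1$, $\alpha\in[0,1)$ and an unknown matrix $A\in[0,1]^{m\times\ell}$.
Let $\Delta$ be the probability simplex on the rows.
We use the reparametrization of \citet{akash2026}.
To \emph{play $x\in\Delta$} means to draw a row from the fair strategy $p=\frac{\alpha}{m}\ind+(1-\alpha)x$.
The expected payoff against column $j$ is then $x^\top b_j$, where $b_j$ is the $j$th column of their fair payoff matrix
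\begin{equation}
\label{eq:B}
B:=(1-\alpha)A+\tfrac{\alpha}{m}\ind\ind^\top A\in[0,1]^{m\times\ell}.
\end{equation}
Define the guaranteed payoff, the fair value and the gap by
\[
f(x):=\min_j x^\top b_j,\qquad V:=\max_{x\in\Delta}f(x),\qquad g(x):=V-f(x).
\]
We write $\|\cdot\|$ for the maximum norm, $d:=m-1$, and $\vol$ for the uniform probability measure on $\Delta$.
The function $g$ is $m$-Lipschitz.

\begin{assumption}[Opponent and feedback]
\label{ass:model}
When the learner plays $x_t$, the opponent plays $j_t=j(x_t)$, the smallest index minimizing $x_t^\top b_j$.
The learner observes its row $i_t$, the column $j_t$ and a reward $r_t$.
Rewards at entry $(i,j)$ are independent draws from a $\frac12$-sub-Gaussian law with mean $A(i,j)$.
\end{assumption}

Only Section~\ref{sec:coord} uses a different opponent.
All lower bounds use Bernoulli rewards.

\subsection{Stages and fair regret}

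\begin{definition}[Stages and updates]
At the start of a \emph{stage}, the learner uses its past observations and private randomness to choose a non-empty finite list of points of $\Delta$.
It then plays the whole list.
The number of \emph{updates} $U_T$ is the number of stages begun by round $T$, minus one.
\end{definition}

ETC with an exploration schedule fixed in advance makes one update.
With $k$ exploration stages followed by a commit phase, it makes $k$.
The fair regret of \citet{akash2026} is
\[
R_T(A):=TV-\E\sum_{t=1}^T A(i_t,j_t)=\E L_T,
\qquad\text{where } L_T:=\sum_{t=1}^T g(x_t)\ge0.
\]

\subsection{Mixed games}

\begin{definition}[Mixed game]
For $\gamma\in(0,\frac12]$, let $\M_\gamma$ be the set of $A$ for which some optimal column strategy in $B$ puts mass at least $\gamma$ on each of two columns.
A game is \emph{mixed} if it lies in some $\M_\gamma$.
\end{definition}

Suppose $A$ is not mixed, so that some pure column is optimal.
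If that column has distinct entries, the only maximizer of $f$ is a vertex of $\Delta$.
Thus almost every game is either mixed or has a single dominant action in the sense of \citet[Assumption~2]{akash2026}.
``Almost every'' always refers to Lebesgue measure on $[0,1]^{m\times\ell}$.

\section{Lower bounds}
\label{sec:lower}

We first reduce to one unknown parameter.
Fix columns $j_0\ne j_1$.
A \emph{line} is a family $(A_\theta)$ of games in which $\theta=A(1,j_0)$ ranges over an interval, while the other columns and the differences $A(i,j_0)-A(1,j_0)$ stay fixed.
On a line, let $\Theta_\gamma$ be the set of $\theta$ for which some optimal column strategy puts mass at least $\gamma$ on both $j_0$ and $j_1$.

\begin{lemma}[Reduction to a line]
\label{lem:line}
\textup{(i)} On each line there is a function $\psi$, independent of $\theta$, such that the gap in $A_\theta$ satisfies $g(x)\ge\gamma|\theta-\psi(x)|$ for all $x\in\Delta$ and $\theta\in\Theta_\gamma$.

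\textup{(ii)} If a measurable $\varphi\ge0$ satisfies $\int_{\Theta_\gamma}\varphi(A_\theta)\,d\theta\le a$ for all pairs $j_0\ne j_1$ and all lines, then $\int_{\M_\gamma}\varphi(A)\,dA\le2^m\ell^2a$.
\end{lemma}

\begin{proof}
By \eqref{eq:B}, adding a constant to a column of $A$ adds the same constant to that column of $B$.
Hence $x^\top(b_{j_0}-b_{j_1})=\theta-\psi(x)$ with $\psi$ independent of $\theta$.
For the optimal strategy $q$ in the definition of $\Theta_\gamma$ we have $V\ge x^\top Bq$, so
\[
g(x)\ge\sum_jq_j\bigl(x^\top b_j-f(x)\bigr)\ge\gamma\,|x^\top(b_{j_0}-b_{j_1})|.
\]
For (ii), take $\theta$, the $m-1$ differences and the other columns as coordinates.
The Jacobian is one and each difference lies in $[-1,1]$.
Apply Fubini's theorem and sum over pairs.
\end{proof}

\subsection{Learners with $k$ updates}

\begin{theorem}[Trade-off between regret and updates]
\label{thm:lower}
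For every learner, all integers $T,k\ge1$, all $R\ge1$ and all $\gamma\in(0,\frac12]$,
\[
\int_{\M_\gamma}\Prob_A\bigl[L_T\le R\text{ and }U_T\le k\bigr]\,dA
\;\le\;\frac{24\cdot2^m\ell^2}{\gamma}\cdot\frac{R}{T^{2^{-k}}}.
\]
\end{theorem}

\begin{proof}
Put $Q:=T^{2^{-k}}$.
We may assume $Q\ge2$, since otherwise the bound exceeds one.
We cut every list off at round $T$.

\emph{Step 1 (Fixing the randomness).}
Fix a line.
Generate $i_t$ from $x_t$ and a uniform variable $\zeta_t$, and set $r_t=\ind\{\zeta'_t\le A_\theta(i_t,j_t)\}$ for another uniform variable $\zeta'_t$.
Condition on all these independent variables and on the learner's private randomness.
The run is now a deterministic function of $\theta$.
By Lemma~\ref{lem:line}(ii), it suffices to show that
\[
G:=\{\theta\in\Theta_\gamma: L_T\le R,\ U_T\le k\}
\]
has measure at most $24R/(\gamma Q)$.

\emph{Step 2 (Short stages have few outcomes).}
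Fix the history at the start of a stage, and hence the list for that stage.
In each of its rounds, the opponent plays $j_0$ when $\theta$ is below a threshold, and otherwise plays a column that does not depend on $\theta$.
The reward changes at most once with $\theta$ in the first case and is constant in the second.
So the observation is constant on each of at most three intervals.
A stage of length $n$ therefore has at most $2n+1\le3n$ outcomes as $\theta$ varies.

Set $N_h:=Q^{2^{h-1}}/6$ for $1\le h\le k+1$, and call stage $h$ \emph{long} if its length exceeds $N_h$.
Among runs with no long stage before stage $h$, the number of possible lists for stage $h$ is at most
\[
M_h:=\prod_{s<h}3N_s=2^{1-h}Q^{2^{h-1}-1}.
\]

\emph{Step 3 (Long stages are cheap for few parameters).}
Consider a list of length $n>N_h$, and let $\bar\psi$ be the average of $\psi$ over it.
For $\theta\in\Theta_\gamma$, Lemma~\ref{lem:line}(i) shows that playing the list adds at least $\gamma n|\theta-\bar\psi|$ to $L_T$.
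The values $\theta\in G$ at which it is played thus lie in an interval of length $2R/(\gamma N_h)$.

\emph{Step 4 (Summation).}
Since $\sum_{h\le k+1}N_h\le T/3$, every run with at most $k$ updates has a long stage.
Splitting $G$ according to the first long stage bounds its measure by
\[
\sum_{h=1}^{k+1}M_h\,\frac{2R}{\gamma N_h}
=\frac{12R}{\gamma Q}\sum_{h=1}^{k+1}2^{1-h}\le\frac{24R}{\gamma Q}.\qedhere
\]
\end{proof}

A learner can be tailored to any one game, so an instance-wise lower bound must allow exceptions.
The exceptions form a null set.

\begin{corollary}[Almost every mixed game is hard]
\label{cor:ae}
Fix a learner for each horizon $T$.
\begin{enumerate}
\item[(a)] If these learners make at most $k$ updates, then $\limsup_T R_T(A)/T^{2^{-k}}>0$ for almost every mixed $A$.
\item[(b)] For almost every mixed $A$, if $\sup_TR_T(A)<\infty$, then $\limsup_T\E_AU_T/\log_2\log_2T\ge1$.
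\end{enumerate}
\end{corollary}

\begin{proof}
It suffices to work in $\M_\gamma$ for each rational $\gamma$.

(a) Let $Z\subseteq\M_\gamma$ be the set where $R_T=o(T^{2^{-k}})$, and take $R=\epsilon T^{2^{-k}}$.
By Markov's inequality, the integrand in Theorem~\ref{thm:lower} tends to one on $Z$.
By Fatou's lemma, $Z$ has measure at most $24\cdot2^m\ell^2\epsilon/\gamma$.
Let $\epsilon\to0$.

(b) For rational $\epsilon\in(0,\frac12)$, let $Z\subseteq\M_\gamma$ be the set where $R_T$ is bounded and $\E U_T\le(1-2\epsilon)\log_2\log_2T$ for all large $T$.
Take $k=\lfloor(1-\epsilon)\log_2\log_2T\rfloor$, so that $Q=T^{2^{-k}}\to\infty$, and take $R=\sqrt Q$.
By Markov's inequality, the integrand has lower limit at least $1-\frac{1-2\epsilon}{1-\epsilon}>0$ on $Z$.
The integral tends to zero, so $Z$ is null.
\end{proof}

\subsection{Why coordination forces $T^{2/3}$}
\label{sec:coord}

In the protocol of \citet{akash2026}, the learner samples every entry $\tau$ times and then commits to some $\hat x$ against the best responder.
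With $\bar A$ denoting the average entry of $A$, its regret is
\begin{equation}
\label{eq:coord}
R_T(A)=\tau m\ell\,(V-\bar A)+(T-\tau m\ell)\,\E g(\hat x).
\end{equation}
If $\bar A\ge V$, exploration costs nothing and the learner has no reason to stop.
In the remaining case their conjecture holds for this protocol.

\begin{proposition}[The barrier under coordination]
\label{prop:coord}
For any choice of $\tau=\tau(T)$ and any commit rule, $\limsup_TR_T(A)/T^{2/3}>0$ for almost every mixed $A$ with $\bar A<V$.
\end{proposition}

\begin{proof}
Fix a line and condition on the learner's private randomness.
Let $P_\theta(\omega)$ be the probability of the exploration data $\omega$.
The Fisher information is $I(\theta)=\tau\sum_i1/(a_i(1-a_i))$, where $a_i=A_\theta(i,j_0)$.
By Cauchy--Schwarz and the identity $\int_0^1(a(1-a))^{-1/2}da=\pi$,
\[
\sum_\omega\sup_\theta P_\theta(\omega)
\le1+\int\sum_\omega|\partial_\theta P_\theta(\omega)|\,d\theta
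\le1+\int\sqrt{I(\theta)}\,d\theta\le1+\pi m\sqrt\tau.
\]
For each $\omega$, Lemma~\ref{lem:line}(i) confines the $\theta\in\Theta_\gamma$ with $g(\hat x)\le T^{-1/3}$ to an interval of length $2T^{-1/3}/\gamma$.
Lemma~\ref{lem:line}(ii) then gives
\[
\int_{\M_\gamma}\Prob_A\bigl[g(\hat x)\le T^{-1/3}\bigr]\,dA
\le\frac{2^{m+1}\ell^2}{\gamma}\,T^{-1/3}(1+\pi m\sqrt\tau).
\]
Let $Z\subseteq\M_\gamma$ be the set where $\bar A<V$ and $R_T=o(T^{2/3})$.
If $Z$ is non-empty, \eqref{eq:coord} forces $\tau=o(T^{2/3})$, so the right side tends to zero.
It also forces $\E g(\hat x)=o(T^{-1/3})$ on $Z$, so the integrand tends to one there.
Hence $Z$ is null.
\end{proof}

\begin{example}[A game where coordination is costly]
Let $A=\bigl(\begin{smallmatrix}0.1&0.9\\0.7&0.4\end{smallmatrix}\bigr)$ and $\alpha<6/11$.
The fair equilibrium is $p=(3/11,8/11)$, $q=(5/11,6/11)$, and $V=59/110>21/40=\bar A$.
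Proposition~\ref{prop:coord} applies almost everywhere in a neighbourhood of $A$.
Theorem~\ref{thm:upper} below gives regret $O(\sqrt T)$ at each game in that neighbourhood once coordination is dropped.
\end{example}

\section{\alg: learning from best responses}
\label{sec:alg}

From now on, $c,C>0$ denote constants that depend only on $A$ and $\alpha$ and may change between occurrences.
The algorithms do not know them.

For $x\in\Delta$ and $s>0$, define a ball and a window by
\[
D(x,s):=\{z\in\Delta:\|z-x\|\le s\},\qquad
W(x,s):=\{z\in\Delta:z_i\ge x_i-s\ \text{for all }i\}.
\]
The window is a translate of $\Delta$ scaled by $\sum_i\min(x_i,s)\le ms$.
Hence $D(x,s)\subseteq W(x,s)\subseteq D(x,ms)$ and $\vol W(x,s)\le(ms)^d$.
For $s\ge1$ the window is all of $\Delta$.

Let $\mu_{x,\rho}$ be the law of a uniform point of $W(x,S\rho)$, where $\Prob[S\ge t]=t^{-2}$ for $t\ge1$.
The heavy tail protects the learner when $\rho$ underestimates its error.
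Since $\E S=2$ and $\Prob[t\le S\le2t]=\frac34t^{-2}$,
\begin{equation}
\label{eq:mu}
\E_{z\sim\mu_{x,\rho}}\|z-x\|\le2m\rho,\qquad
\frac{d\mu_{x,\rho}}{d\vol}\ge\frac{3}{4t^2(2mt\rho)^d}\ \text{ on }D(x,t\rho)\quad(t\ge1).
\end{equation}

We use two routines.
The first estimates payoffs.
The second corrects those estimates using only the opponent's actions.

\paragraph{$\Survey(W,n)$.}
Play $n$ independent uniform points of $W$.
Let $\hat\J$ be the set of columns all of whose entries were observed at least $\sqrt n$ times.
Estimate each such entry by the mean of its first $\lceil\sqrt n\rceil$ rewards, and apply \eqref{eq:B} to obtain $\hat B=(\hat b_j)_{j\in\hat\J}$.
Return $(\hat\J,\hat B)$.

\paragraph{$\Refine(x,\rho,n)$.}
This routine uses the output $(\hat\J,\hat B)$ of an \emph{initial survey} $\Survey(\Delta,N)$.
Play $n$ independent points $z_1,\dots,z_n$ from $\mu_{x,\rho}$.
Let $B'=(b'_j)_{j\in\hat\J}$ be the Euclidean projection of $\hat B$ onto the cone defined by
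\begin{equation}
\label{eq:cone}
z_t^\top b'_{j(z_t)}\le z_t^\top b'_j\qquad\text{for all }j\in\hat\J\text{ and all }t\text{ with }j(z_t)\in\hat\J.
\end{equation}
With $\lambda:=1/\log N$, return any maximizer $x'$ over $z\in\Delta$ of
\begin{equation}
\label{eq:tilt}
\min_{j\in\hat\J}z^\top b'_j+u^\top z,\qquad u:=(\lambda,\lambda^2,\dots,\lambda^m).
\end{equation}
If $\hat\J$ is empty, return $x$.
The term $u^\top z$ is the lexicographic perturbation of linear programming \citep{charnes1952}.
It steers all stages to the same equilibrium when there are several.

The points played by \Refine\ do not depend on $(\hat\J,\hat B)$, so the two routines can share a stage.

\begin{algorithm}[ht]
\caption{\alg$(m,\ell,T,\alpha,k)$, stopped after $T$ rounds}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $N=\lceil T^{2^{-k}}\rceil$, $n_h=N^{2^{h-1}}$, $\rho_h=N/n_h$ and $x_0=\ind/m$.
\STATE \textbf{Stage 1:} run the initial survey $\Survey(\Delta,N)$ and set $x_1=\Refine(x_0,\rho_1,n_1)$.
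\FOR{$h=2,\dots,k$}
\STATE \textbf{Stage $h$:} set $x_h=\Refine(x_{h-1},\rho_h,n_h)$.
\ENDFOR
\STATE \textbf{Commit:} play $x_k$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

In this section $x_h$ denotes the output of stage $h$.
For $k=1$, exploration consists of $2\lceil\sqrt T\rceil$ uniformly random fair strategies.

\subsection{Stability of the fitted equilibrium}

Let $P_j:=\{x\in\Delta:x^\top b_j=f(x)\}$ be the \emph{cell} of column $j$.
Let $\J$ be the set of $j$ with $\vol\{x:j(x)=j\}>0$.
By continuity, $f(x)=\min_{j\in\J}x^\top b_j$ on all of $\Delta$.
By the tie-breaking rule, the columns indexed by $\J$ are distinct, and $j(x)=j$ almost everywhere on $P_j$ for $j\in\J$.
Let $v$ be the lexicographically largest maximizer of $f$, and put $\J_v:=\{j\in\J:v\in P_j\}$.

Call a survey of length $n$ \emph{accurate} if $\|\hat b_j-b_j\|\le n^{-1/8}$ for all $j\in\hat\J$.
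Call the initial survey \emph{successful} if it is accurate and $\hat\J=\J$.

\begin{lemma}[Surveys]
\label{lem:survey}
A survey of length $n$ is inaccurate with probability at most $2m\ell e^{-2n^{1/4}}$.
The initial survey is unsuccessful with probability at most $Ce^{-cN^{1/4}}$.
\end{lemma}

\begin{proof}
The mean of $\lceil\sqrt n\rceil$ rewards errs by more than $n^{-1/8}$ with probability at most $2e^{-2n^{1/4}}$, and \eqref{eq:B} does not increase the maximum error.
In the initial survey, columns outside $\J$ almost surely never appear.
Each entry $(i,j)$ with $j\in\J$ is hit with a fixed positive probability in each round, independently.
By a Chernoff bound, $\hat\J=\J$ with probability at least $1-Ce^{-cN}$.
\end{proof}

For a model $B'=(b'_j)_{j\in\J}$, define the set of strategies whose best response refutes it:
\[
\Err(B'):=\Bigl\{z\in\Delta:\ j(z)\in\J,\ \ z^\top b'_{j(z)}>\min_{j\in\J}z^\top b'_j\Bigr\}.
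\]

\begin{lemma}[Stability]
\label{lem:stab}
For every game there are $\lambda_0,c_0,c>0$ with the following property.
Let $0<\lambda\le\lambda_0$, let $\max_{j\in\J}\|b'_j-b_j\|\le c_0\lambda^m$, and let $x'$ maximize \eqref{eq:tilt} with $\hat\J=\J$.
Then, for every $\rho\in(0,1]$,
\[
\vol\bigl(\Err(B')\cap D(v,\rho)\bigr)\ge c\,\rho^{d-1}\min\{\rho,\|x'-v\|\}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:stab}.
The idea is that the columns of $\J_v$ tie at $v$.
To move the optimum, $B'$ must break this tie by a comparable amount.
Doing so displaces a wall between two cells, and the slab swept out by that wall lies in $\Err(B')$.

\begin{lemma}[One refinement]
\label{lem:refine}
There is $N_0=N_0(A,\alpha)$ with the following property.
Condition on a successful initial survey of length $N\ge N_0$ and on the inputs $x$, $\rho\le1$ and $n$.
Put $Y:=\max\{1,\|x-v\|/\rho\}$.
Then the output $x'$ of $\Refine(x,\rho,n)$ satisfies
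\[
\min\Bigl\{1,\frac{\|x'-v\|}{Y\rho}\Bigr\}\le\frac{CY^2\xi}{n}
\]
for a random variable $\xi\ge0$ with $\Prob[\xi>s]\le Ce^{-cs}$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_{x,\rho}$ and set $\xi:=n\,\mu(\Err(B'))$.

\emph{Step 1 (The model is rarely refuted).}
We use the block argument for stable compression schemes \citep{bousquet2020}.
The matrix $\hat B-B'$ is a non-negative combination of the normals of the active constraints in \eqref{eq:cone}.
By Carath\'eodory's theorem, $m\ell$ normals suffice.
Deleting other constraints leaves the projection unchanged.

Split the $n$ points in advance into $m\ell+1$ blocks, each of size at least $\lfloor n/(m\ell+1)\rfloor$.
Some block can be deleted without changing $B'$, and no point of that block lies in $\Err(B')$.
The projection computed without a given block is independent of that block.
A union bound over blocks gives, for $\epsilon\in(0,1)$,
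\[
\Prob[\mu(\Err(B'))>\epsilon]\le(m\ell+1)(1-\epsilon)^{\lfloor n/(m\ell+1)\rfloor}.
\]
Thus $\Prob[\xi>s]\le(m\ell+1)e^{1-s/(m\ell+1)}$.

\emph{Step 2 (Its optimum is close to $v$).}
The true columns satisfy \eqref{eq:cone}, and projection is non-expansive.
Hence $\|b'_j-b_j\|\le\sqrt{m\ell}\,N^{-1/8}$.
For $N\ge N_0$ we have $\lambda\le\lambda_0$ and $\sqrt{m\ell}\,N^{-1/8}\le c_0\lambda^m$, so Lemma~\ref{lem:stab} applies at radius $Y\rho\le1$.
Since $D(v,Y\rho)\subseteq D(x,2Y\rho)$, the density bound \eqref{eq:mu} with $t=2Y$ gives
\[
\xi/n\ge c\,Y^{-2}(Y\rho)^{-d}\cdot(Y\rho)^{d-1}\min\{Y\rho,\|x'-v\|\}.\qedhere
\]
\end{proof}

\subsection{Regret with $k$ updates}

\begin{theorem}[Matching upper bound]
\label{thm:upper}
For every $A\in[0,1]^{m\times\ell}$, $\alpha\in[0,1)$ and $k\ge1$, there is a finite constant $C(A,\alpha,k)$ such that, for all $T\ge2$, \alg\ makes at most $k$ updates and satisfies
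\[
R_T(A)\le C(A,\alpha,k)\,T^{2^{-k}}.
\]
\end{theorem}

\begin{proof}
In this proof constants may also depend on $k$.
Since $T\le N^{2^k}$, we may assume $N\ge N_0$.
The initial survey costs at most $N$.
By Lemma~\ref{lem:survey}, its failure contributes at most $CTe^{-cN^{1/4}}\le C$.
Condition on its success.

\emph{Step 1 (Errors).}
Put $Y_h:=\max\{1,\|x_h-v\|/\rho_{h+1}\}$, so that $Y_0=1$.
Note that $\rho_{h+1}=\rho_h/n_h\ge n_h^{-2}$.
Apply Lemma~\ref{lem:refine} to stage $h$, and call its random variable $\xi_h$.
If $\|x_h-v\|\le Y_{h-1}\rho_h$, the lemma gives $\|x_h-v\|\le CY_{h-1}^3\xi_h\rho_{h+1}$.
Otherwise it gives $n_h\le CY_{h-1}^2\xi_h$, and then $Y_h\le n_h^2\le CY_{h-1}^4\xi_h^2$.
In both cases
\[
Y_h\le C(1+\xi_h)^2\,Y_{h-1}^4.
\]
Each conditional moment of $\xi_h$ is bounded by a constant.
By induction, each moment of $Y_0,\dots,Y_k$ is bounded independently of $T$.

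\emph{Step 2 (Regret).}
Recall that $g(v)=0$ and that $g$ is $m$-Lipschitz.
By \eqref{eq:mu}, the refinement in stage $h$ has expected regret at most
\[
mn_h\rho_h\,(\E Y_{h-1}+2m)\le CN.
\]
The commit phase has expected regret at most $mT\rho_{k+1}\E Y_k\le CN$, because $T\le n_{k+1}$.
Finally, $N\le2T^{2^{-k}}$.
\end{proof}

\subsection{Bounded regret under a positive floor}

When $\alpha>0$, every row is sampled even when the learner plays very close to $v$.
The learner can therefore keep checking its solution at a summable cost, and start again if a check fails.

\paragraph{The anytime variant.}
Run epochs with $N=16,32,64,\dots$, each using fresh data.
Within an epoch, set $x_0=\ind/m$, $n_1=N$, $n_{h+1}=\lceil n_h^{5/4}\rceil$ and $\rho_h=(N/n_h)^2$.
Stage $h=1,2,\dots$ runs
\[
(\J_h,B_h)=\Survey\bigl(W(x_{h-1},2\rho_h),n_h\bigr)
\qquad\text{and}\qquad
x_h=\Refine(x_{h-1},\rho_h,n_h).
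\]
The survey of stage $1$ serves as the initial survey for the whole epoch.
Let $I_h:=\{i:(x_{h-1})_i>\rho_h\}$.
Stage $h$ \emph{passes} if $\|x_h-x_{h-1}\|\le2\rho_h$ and some probability vector $q$ on $\J_h$ satisfies
\begin{equation}
\label{eq:test}
(B_hq)_i\ge\max_{i'}(B_hq)_{i'}-2n_h^{-1/8}\qquad\text{for all }i\in I_h.
\end{equation}
The epoch ends after the first stage that does not pass.

\begin{theorem}[Bounded regret]
\label{thm:bounded}
For every $A\in[0,1]^{m\times\ell}$ and $\alpha\in(0,1)$, the anytime variant satisfies, for all $T\ge16$,
\[
R_T(A)\le C(A,\alpha)\qquad\text{and}\qquad\E U_T\le C(A,\alpha)\log\log T.
\]
\end{theorem}

\begin{proof}
We use throughout that $2n_h\le n_{h+1}\le2n_h^{5/4}$.

\emph{Step 1 (Passing certifies a small gap).}
Suppose that stage $h$ passes and its survey is accurate.
We claim that $g(x_h)\le C\rho_h$, whatever happened in earlier stages.
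For a set $I$ of rows and a non-empty set $J$ of columns, let
\[
\beta(I,J):=\min_{q:\ \supp q\subseteq J}\ \max_{i\in I}\Bigl[\max_{i'}(Bq)_{i'}-(Bq)_i\Bigr],
\]
where $q$ is a probability vector and $\beta(\emptyset,J):=0$.
Accuracy and \eqref{eq:test} give $\beta(I_h,\J_h)\le4n_h^{-1/8}$.
Since $\beta$ takes finitely many values, there is a constant $n_*$ such that $n_h\ge n_*$ forces $\beta(I_h,\J_h)=0$.
If $n_h<n_*$, then $\rho_h\ge n_*^{-2}$ and the claim is trivial.

Otherwise let $q$ attain the value zero, and write $x=x_{h-1}$.
The rows outside $I_h$ have total mass at most $m\rho_h$ under $x$, so
\[
x^\top Bq\ge\max_i(Bq)_i-m\rho_h\ge V-m\rho_h.
\]
Each $j\in\J_h$ is a best response to a point within distance $2m\rho_h$ of $x$, so $x^\top Bq\le f(x)+C\rho_h$.
Thus $g(x)\le C\rho_h$, and the claim follows from $\|x_h-x\|\le2\rho_h$.

\emph{Step 2 (Cost of an epoch).}
Stage $h+1$ has $2n_{h+1}$ rounds and is run only if stage $h$ passes.
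Its points have expected distance at most $2m\rho_{h+1}$ from $x_h$.
By Step~1 and Lemma~\ref{lem:survey}, the expected regret of an entire epoch, given that it starts, is at most
\[
2N+C\sum_{h\ge1}n_{h+1}\bigl(\rho_h+e^{-2n_h^{1/4}}\bigr)\le CN^2.
\]
Here we used $n_{h+1}\rho_h\le2N^2n_h^{-3/4}$.

\emph{Step 3 (Late epochs rarely end).}
Let $N\ge N_0$ and suppose the initial survey is successful.
We show that if $\|x_{h-1}-v\|\le\rho_h$, then stage $h$ passes and $\|x_h-v\|\le\rho_{h+1}$, except with probability $Ce^{-cn_h^{1/4}}$.
The hypothesis holds for $h=1$.

We have $\rho_{h+1}/\rho_h\ge n_h^{-1/2}/4$.
By Lemma~\ref{lem:refine} with $Y=1$, the event $\|x_h-v\|>\rho_{h+1}$ requires $\xi\ge c\sqrt{n_h}$, and so has probability at most $Ce^{-c\sqrt{n_h}}$.
Outside this event we also have $\|x_h-x_{h-1}\|\le2\rho_h$.

It remains to check \eqref{eq:test}.
It holds for $h=1$, since $I_1=\emptyset$ and $\J_1=\J$.
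For $h\ge2$, let $q^\star$ be an optimal column strategy in the game restricted to $\J$.
By complementary slackness, $\supp q^\star\subseteq\J_v$, and every row in $\supp v\supseteq I_h$ maximizes $(Bq^\star)_i$.
So $q^\star$ satisfies \eqref{eq:test} if the survey is accurate and $\J_v\subseteq\J_h$.
For $j\in\J_v$, the set $v+\rho_h(P_j-v)$ lies in $P_j\cap W(x_{h-1},2\rho_h)$.
Each survey round therefore hits the entry $(i,j)$ with probability at least
\[
\frac{\alpha}{m}\cdot\frac{\vol P_j}{(2m)^d}>0.
\]
This is the only use of $\alpha>0$.
A Chernoff bound and Lemma~\ref{lem:survey} complete the induction step.

\emph{Step 4 (Summation).}
By Step~3 and Lemma~\ref{lem:survey}, an epoch with parameter $N$ ends with probability at most $Ce^{-cN^{1/4}}$.
Enlarging $C$ covers $N<N_0$.
This also bounds the probability that the next epoch starts.
With Step~2, the total expected regret is at most $C+C\sum_NN^2e^{-cN^{1/4}}<\infty$.
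The expected number of epochs is finite for the same reason, and each epoch begins $O(\log\log T)$ stages within $T$ rounds.
\end{proof}

\begin{remark}[Both the floor and the updates are needed]
For $\alpha=0$, games with identical columns are ordinary stochastic bandits.
By \citet{lai1985}, a learner with subpolynomial regret on all Bernoulli bandits has regret $\Omega(\log T)$ on each one with distinct means in $(0,1)$.
Theorem~\ref{thm:bounded} therefore fails without fairness.
By Corollary~\ref{cor:ae}(b), its number of updates has the optimal order on almost every mixed game.
\end{remark}

\subsection{Why the constants cannot be uniform}

The preceding bounds rely on seeing every column of $\J$.
A best responder can conceal a column whose cell is small, which a coordinated opponent cannot do.

\begin{proposition}[Worst case without coordination]
\label{prop:worst}
Let $\ell=m+1$.
There is $c_m>0$, depending only on $m$, such that every learner with at most one update satisfies $\sup_AR_T(A)\ge c_m(1-\alpha)\,T^{1-1/m}$ for all $T$.
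\end{proposition}

The construction is in Appendix~\ref{app:worst}.
For $m\ge4$ the exponent exceeds $2/3$, so the uniform bound in Theorem~1 of \citet{akash2026} does need their coordination assumption.

\section{Related work}
\label{sec:related}

\paragraph{Regret in unknown matrix games.}
The model and the matrix \eqref{eq:B} come from \citet{akash2026}, whose coordinated exploration follows \citet{yilmaz2025}.
Against arbitrary opponents, \citet{odonoghue2021} prove $\widetilde O(\sqrt{m\ell T})$ regret.
\citet{maiti2025} obtain instance-dependent polylogarithmic regret for $2\times2$ games under bandit feedback.
They also show that ignoring the opponent's actions costs $\Omega(\sqrt T)$ against a best responder.
\citet{ito2026} obtain logarithmic regret relative to the pure maximin value, and \citet{zhang2026} proves instance-dependent $O(\log^2T)$ regret for all finite games.
These algorithms may update in every round, and they tolerate opponents that ours do not.
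Our upper bounds use the best-response assumption in an essential way.
Theorem~\ref{thm:lower} applies to any class of opponents that contains the best responder.

\paragraph{Learning from best responses.}
Locating best-response regions by adaptive queries is a standard method in Stackelberg games \citep{letchford2009,peng2019}.
That work counts queries and takes the leader's payoffs as known.
Fitting a convex program to sampled constraints, as \Refine\ does, is the scenario approach of \citet{calafiore2005}.
The $n^{-1}$ rate for locating a jump, and its acceleration by sampling in stages, are familiar from change-point estimation \citep{lan2009}.
Search that squares its precision in each phase appears in posted-price auctions \citep{kleinberg2003}.
To our knowledge, the rate $T^{2^{-k}}$ for games with unknown payoffs and its almost-everywhere optimality are new.

\paragraph{Batches and fairness.}
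\citet{perchet2016} and \citet{gao2019} study batched bandits, where the minimax exponent tends to $1/2$ as the number of batches grows.
Splitting on the first stage that exceeds a prescribed length, as in Theorem~\ref{thm:lower}, is similar to the treatment of adaptive grids by \citet{gao2019}.
Proposition~\ref{prop:worst} uses the familiar device of hiding a piece of a convex function from a batch of queries; see \citet{nemirovski1994} and \citet{duchi2018} for lower bounds in batched convex optimization.
Minimum-play constraints without an opponent are studied by \citet{patil2021}.

\section{Conclusion and future directions}
\label{sec:conclusion}

Against a best-responding opponent, $k$ updates yield regret $O(T^{2^{-k}})$ on every fair game, and this order can be improved only on a null set of mixed games.
A positive floor allows bounded regret with $\Theta(\log\log T)$ updates.
The $T^{2/3}$ barrier on a fixed game is a consequence of coordinated exploration.

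Two questions remain.
Under two-sided fairness the opponent sometimes plays a random column, so \eqref{eq:cone} must be replaced by a fit that tolerates wrong labels.
We have not determined whether the same rates then hold.
We have also made no attempt to optimize the dependence of the constants on $A$ and $\alpha$.

\appendix

\section{Proof of Lemma~\ref{lem:stab}}
\label{app:stab}

We use the error bound of \citet{hoffman1952}: for every feasible finite system of linear inequalities there is a constant $H$ such that the distance from any point to the solution set is at most $H$ times that point's largest constraint violation.

Only columns in $\J$ appear in this proof.
We take $\lambda_0,c_0\le1$ and put
\[
F(x):=f(x)+u^\top x,\qquad
\eta:=\max_{j\in\J}\|b'_j-b_j\|,\qquad
\delta:=\max_{j,j'\in\J_v}v^\top(b'_j-b'_{j'}).
\]

\emph{Step 1 (The perturbation singles out $v$).}
There are $\lambda_0,c_1>0$ such that
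\begin{equation}
\label{eq:sharp}
F(v)-F(x)\ge c_1\lambda^m\|x-v\|\qquad\text{for all }x\in\Delta\text{ and }0<\lambda\le\lambda_0.
\end{equation}
To see this, let $x\ne v$ be one of the finitely many vertices of the cells.
If $f(x)<V$, the left side is bounded below by a positive constant for small $\lambda$.
If $f(x)=V$, the first non-zero coordinate of $v-x$ is positive, so $u^\top(v-x)\ge c\lambda^m$ for small $\lambda$.
Thus \eqref{eq:sharp} holds at all vertices.
On each cell its left side is affine and its right side is convex, so it holds everywhere.

The objective \eqref{eq:tilt} differs from $F$ by at most $\eta\le c_0\lambda^m$.
Hence \eqref{eq:sharp} gives $\|x'-v\|\le2c_0/c_1$.
Choose $c_0$ small enough that $mc_0<c_1$, that $\supp v\subseteq\supp x'$, and that every best response to $x'$ under either $B$ or $B'$ lies in $\J_v$.

\emph{Step 2 (Moving the optimum requires breaking the tie).}
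Let $q$ be an optimal column strategy in the game with columns $b'_j+u$, in which $x'$ is an optimal row strategy.
Put $I=\supp x'$ and $J=\supp q$.
Each $j\in J$ minimizes $x'^\top b'_j$, so $J\subseteq\J_v$.
Consider the polytope
\[
Z:=\{z\in\Delta:\ \supp z\subseteq I,\ \ z\in P_j\text{ for all }j\in J\},
\]
which contains $v$.
The vector $B'q+u$ is constant on $I$.
For $z\in Z$ it follows that
\[
F(v)-F(z)=(v-z)^\top(Bq+u)=(v-z)^\top(B-B')q\le m\eta\,\|z-v\|.
\]
Since $m\eta<c_1\lambda^m$, \eqref{eq:sharp} forces $z=v$.
So $Z=\{v\}$.

The point $x'$ satisfies the simplex and support constraints of $Z$.
Hoffman's bound therefore gives
\[
\|x'-v\|\le H\max_{j\in J}\bigl(x'^\top b_j-f(x')\bigr).
\]
There are finitely many pairs $(I,J)$, so $H$ can be chosen to depend only on $B$.
Take $j\in J$, and let $j'\in\J_v$ attain $f(x')$.
Using $v^\top(b_j-b_{j'})=0$ and $x'^\top(b'_j-b'_{j'})\le0$, we get
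\begin{align*}
x'^\top b_j-f(x')&=(x'-v)^\top(b_j-b_{j'})\\
&\le(x'-v)^\top(b'_j-b'_{j'})+2m\eta\|x'-v\|
\le\delta+2m\eta\|x'-v\|.
\end{align*}
Decrease $c_0$ so that $4mHc_0\le1$.
Then
\begin{equation}
\label{eq:tie}
\|x'-v\|\le2H\delta.
\end{equation}
If $\delta=0$ the lemma follows, so assume $\delta>0$.

\emph{Step 3 (The cells at $v$ are connected through walls).}
We work in the affine hull of $\Delta$.
Call distinct $j,j'\in\J_v$ \emph{adjacent} if the hyperplane $\{z:z^\top b_j=z^\top b_{j'}\}$ bisects some Euclidean ball, with one half in $P_j$ and the other in $P_{j'}$.
Fix one such ball for each adjacent pair.

The adjacency graph is connected.
Given two cells indexed by $\J_v$, choose an interior point of each, so close to $v$ that the segment between them meets only cells indexed by $\J_v$.
Perturb the endpoints so that they lie on none of the hyperplanes where two columns tie, and so that no point of the segment lies on two distinct such hyperplanes.
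Wherever the best response changes along the segment, a small ball around that point shows that the two columns are adjacent.

It follows that for some adjacent pair $j,j'$, the function $\phi(z):=z^\top(b'_j-b'_{j'})$ satisfies $|\phi(v)|\ge\delta/\ell$.

\emph{Step 4 (A displaced wall sweeps out a slab).}
Let $w$ and $s$ be the centre and radius of the ball fixed for this pair, and put $w_t:=v+t(w-v)$.
Since $\phi(v)=2\phi(w_{\rho/2})-\phi(w_\rho)$, there is $t\in\{\rho/2,\rho\}$ with $|\phi(w_t)|\ge\delta/(3\ell)$.
After exchanging $j$ and $j'$ if necessary, $\phi(w_t)\ge\delta/(3\ell)$.

Shrink the ball towards $v$ by the factor $t$.
The new ball has centre $w_t$ and radius $ts$, and it lies in $D(v,\rho)$.
Its halves still lie in $P_j$ and $P_{j'}$, because both cells are convex and contain $v$.
Consider the $(d-1)$-dimensional disc of radius $ts/2$ about $w_t$ in the dividing hyperplane; for $d=1$ this is the point $w_t$.
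By symmetry, $\phi\ge\delta/(3\ell)$ on at least half of the disc.

The Lipschitz constant of $\phi$ is bounded in terms of $m$, since $\eta\le1$.
Moving from this part of the disc orthogonally into $P_j$, by at most $\min\{ts/2,c\delta\}$, stays in the ball and keeps $\phi>0$.
Almost every point $z$ so reached has $j(z)=j$ and $z^\top b'_j>z^\top b'_{j'}$, and hence lies in $\Err(B')$.
These points have volume at least $c\rho^{d-1}\min\{\rho,\delta\}$.
Together with \eqref{eq:tie}, this proves the lemma.
\qed

\section{Proof of Proposition~\ref{prop:worst}}
\label{app:worst}

\paragraph{The games.}
Let $s:=T^{-1/m}/8$.
Draw $y$ uniformly from $(1-s)\Delta$ and, independently, $a$ uniformly from $\{1,2\}$.
For $j\le m$, set
\[
A(i,j):=\tfrac12+\tfrac12\bigl(\ind\{i=j\}-\tfrac{\alpha}{m}-(1-\alpha)y_j\bigr),
\qquad
A(i,m+1):=\tfrac14+\tfrac12A(i,a).
\]
All entries lie in $[0,1]$.
With $\phi(x):=\min_i(x_i-y_i)$, we have $f=\frac12+\frac{1-\alpha}{2}f_a$, where
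\[
f_a(x):=\min\{\phi(x),\ (x_a-y_a)/2\}.
\]
If $\phi(x)<0$, the last column is not a best response, so playing $x$ reveals nothing about $a$.

The coordinates of $x-y$ sum to $s$.
Giving coordinate $a$ twice the share of each other coordinate shows that $\max f_a\ge s/(m+1)$.
On the other hand, $\min\{f_1(x),f_2(x)\}\le s/(m+2)$ for every $x$.
So the gap of any fixed $x$, averaged over $a$, is at least
\begin{equation}
\label{eq:avg}
\frac{(1-\alpha)s}{4(m+1)(m+2)}.
\end{equation}
For fixed $x$ and $t\ge0$, the event $\phi(x)\ge-t$ places $y$ in the set $x+t\ind-(s+mt)\Delta$.
Therefore
\begin{equation}
\label{eq:hit}
\Prob_y[\phi(x)\ge-t]\le\Bigl(\frac{s+mt}{1-s}\Bigr)^d.
\end{equation}
Now condition on the learner's private randomness, which fixes its first list.
Let $n\le T$ be the length of that list.

\paragraph{Long exploration.}
Suppose $n>T^{d/m}/2$.
By \eqref{eq:hit}, each listed point has $\phi(x)<-1/(8m)$ with probability at least $5/7$.
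Its gap is then at least $(1-\alpha)/(16m)$.
The first stage alone has expected regret at least $c_m(1-\alpha)T^{d/m}$.

\paragraph{Short exploration.}
Suppose $n\le T^{d/m}/2$.
By \eqref{eq:hit} with $t=0$, all listed points have $\phi<0$ with probability at least $13/14$.
Given such a $y$, the second list is independent of $a$, and it has at least $T/2$ points.
By \eqref{eq:avg}, the expected regret is at least $c_m(1-\alpha)T^{1-1/m}$.

Since $d/m=1-1/m$, the bound holds on average over $(y,a)$ in both cases.
Averaging over the learner's randomness, it holds for some game.
\qed

\end{document}
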